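# The Price of Serving Every Number of Items with One Transformer-Based Auction

Claude

*Autonomous unpublished manuscript*

## Abstract

An attraction of transformer-based auctions such as CITransNet is that one set of weights can be run on any number of items. We determine what this costs in worst-case revenue for a fixed number of additive bidders. Whatever its weights, the network is *size-free*: copying every item $k$ times copies the allocation and multiplies the payments by $k$. When values are independent given the public contexts, the best approximation factor that truthful size-free mechanisms can guarantee simultaneously for all numbers of items up to $M$ is $(1+o(1))\ln\ln M$. When bidders also have contexts hidden from the auctioneer, the factor is $(1+o(1))M$, and exactly $M$ for one bidder. If the expected regret may be a fixed fraction $\gamma<1$ of the revenue, losses of $\Omega(\log\log M)$ and $\Omega(\log M)$ remain. The hard instances have a single bidder with nonzero values, and they apply to CITransNet at every width and depth, however it is trained.

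## 1 Introduction

Revenue-optimal auctions are well understood for one item (Myerson, 1981). For several items, Dütting et al. (2019) proposed searching for them with neural networks, and later work built the symmetries of the problem into the architecture (Rahme et al., 2021a; Ivanov et al., 2022). Duan et al. (2022) introduced CITransNet, a transformer that reads the bids together with public contexts of bidders and items. Its parameter count is independent of the size of the auction. In their experiments, a network trained on five items beats item-wise Myerson auctions on three to seven items. They call this ability *out-of-setting generalization*.

How far can this ability go? Item-wise Myerson auctions can lose a factor $\Theta(\log m)$ with $m$ independent items, whereas simple mechanisms tuned to $m$ lose only a constant (Hart and Nisan, 2017; Li and Yao, 2013; Babaioff et al., 2014; Yao, 2015). One might hope that a large network, trained on all sizes, would lose only a constant at all of them.

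We show that this is false in general. Attention and averaging cannot distinguish a list of items from several copies of that list. A bidder in a large auction can therefore claim any deal offered in a smaller auction whose size divides it. Incentive constraints then link the different sizes, and revenue at one size is paid for at another.

**Main Contributions.** We call a mechanism *size-free* if it treats copies in this way. The table gives the worst-case factor lost by the best size-free mechanism on the sizes $1,\dots,M$. The number of additive bidders is fixed, and the mechanism may depend on $M$ and on the value distribution.

| Values are independent given | Truthful mechanisms | Regret at most $\gamma\cdot$revenue |
|---|---|---|
| public contexts | $(1+o(1))\ln\ln M$ | at least $(1-\sqrt\gamma)^2(1-o(1))\ln\ln M$ |
| public and hidden contexts | between $M$ and $(1+\sqrt M)^2$; exactly $M$ for one bidder | at least $(1-\sqrt\gamma)^2(\lfloor\log_2M\rfloor+1)$ |

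With public contexts, the guarantee of the item-wise baseline can thus be improved exponentially, and no further. We also settle the case of unboundedly many sizes. A nonincreasing revenue fraction $\rho(m)$ can be truthfully guaranteed for all $m$, up to a constant, exactly when $\sum_m\rho(m)/(m\ln m)$ converges.

With hidden contexts, generalization can fail completely. For every finite set of sizes we construct a one-bidder distribution on which the fractions of optimal revenue earned by any truthful size-free mechanism sum to at most $1+\delta$. A sum arbitrarily close to $1$ is already obtained by picking one size at random and ignoring the others.

The lower bounds apply directly to CITransNet. The upper bounds are for size-free mechanisms. We prove that CITransNet can approximate these mechanisms when there is one bidder and no public context, which is the case containing our hard instances.

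**Further Related Work.** It is well known that mean aggregation identifies a multiset with its copies (Xu et al., 2019). Levin et al. (2025) and Levin and Chandrasekaran (2026) use this invariance to prove that models, including transformers in the latter work, transfer across sizes. Tahmasebi and Weber (2026) derive scaling laws for size generalization. These guarantees concern targets that are consistent across sizes. Our results show that, for truthful revenue maximization, no target consistent under copying need be even approximately optimal. We know of no earlier published bound on this loss beyond the $O(\log M)$ guarantee of item-wise selling for independent values.

The constant-factor mechanisms of Babaioff et al. (2014) and Yao (2015) use a bundle price or entry fee tuned to the number of items. See Giannakopoulos and Hahn (2026) and Huang (2026) for recent bounds on simple mechanisms. Our upper bounds build on Yao's reduction to single-bidder problems and on the revenue decomposition of Cai et al. (2016). The random fee follows the logarithmic price distributions used in robust pricing (Eren and Maglaras, 2010).

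Our hidden-context example starts from the lottery constructions of Briest et al. (2015) and Hart and Nisan (2019), which concern one fixed size. The new step is to make the constructions for different sizes compete within one distribution. To handle regret we use the price-discounting argument attributed to Nisan (Balcan et al., 2005; Rahme et al., 2021b).

**Organization.** Section 2 defines size-free mechanisms and relates them to CITransNet. Section 3 treats public contexts, Section 4 treats hidden contexts, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Contextual Auctions of Varying Size

In this section we fix the model and isolate the property of CITransNet that our bounds use.

### 2.1 Contextual Auction

There are $n$ additive bidders and $m$ items. The number $n$ is fixed, and we call $m$ the *size*. Values $v_{ij}$ and bids $b_{ij}$ lie in $[0,1]$.

**Definition 2.1 (Setting).** The bidder contexts $x=(x_1,\dots,x_n)$ have an arbitrary distribution. The item contexts $y_1,y_2,\dots$ are i.i.d. and independent of all bidder contexts. The auctioneer sees $x$ and $y$.

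- In a *public-context setting*, the values are independent given $(x,y)$, and $v_{ij}$ has law $\mathcal D(x_i,y_j)$.
- In a *hidden-context setting*, further bidder contexts $h=(h_1,\dots,h_n)$ are drawn jointly with $x$ and are not shown to the auctioneer. The values are independent given $(x,h,y)$, and $v_{ij}$ has law $\mathcal D(x_i,h_i,y_j)$.

None of these laws depends on $m$.

**Definition 2.2 (Mechanism).** For every size, a mechanism maps $(b,x,y)$ to allocation probabilities $g_{ij}\ge0$, with $\sum_i g_{ij}\le1$, and to payments $p_i\ge0$. Bidder $i$ has utility $\sum_jg_{ij}v_{ij}-p_i$. We always require individual rationality (IR): $p_i\le\sum_jg_{ij}b_{ij}$. The mechanism is *truthful* if bidding one's values is a dominant strategy.

Let $rev_m$ be the expected revenue at size $m$ under truthful bidding. Let $\mathrm{OPT}_m$ be its supremum over truthful mechanisms. A bidder's *ex-post regret* is the supremum of her gain from misreporting, with the other bids fixed. Let $rgt_m$ be the expected sum of these regrets. A mechanism is *$\gamma$-truthful at size $m$* if
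$$rgt_m\le\gamma\cdot rev_m .$$
Throughout, $0\le\gamma<1$. Regret means the true supremum, which numerical estimates can understate (You et al., 2026). Suprema and selections are understood to be universally measurable.

### 2.2 Size-Free Mechanisms

**Definition 2.3 (Size-free).** A mechanism is *size-free* if it has two properties.

1. Permuting the items, together with their bids and contexts, permutes the allocation and preserves the payments.
2. Replacing every item by $k$ copies with the same bids and context gives each copy the allocation of its original, and multiplies every payment by $k$.

Item-wise Myerson auctions are size-free, and so is any mixture of size-free mechanisms.

**Proposition 2.4.** *CITransNet is size-free for every width, depth and choice of weights.*

*Proof.* The network keeps one feature vector for each bidder–item pair. It updates these by maps applied to each pair separately, softmax attention within rows, softmax attention within columns, and an average over all pairs. There are no positional encodings, so all four operations commute with permutations of the items.

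They also commute with copying. This is immediate for the pairwise maps, the column attention and the average. In row attention, copying multiplies both the numerator and the denominator of each weighted average by $k$.

The allocation is a softmax within each column times a pairwise sigmoid, so it is copied. The payment is $\tilde p_i\sum_jg_{ij}b_{ij}$, where $\tilde p_i$ is the sigmoid of a row average. Copying preserves $\tilde p_i$ and multiplies the sum by $k$. ∎

In the case containing our hard instances, the architecture imposes no further restriction.

**Proposition 2.5.** *Consider one bidder and no public contexts. For every truthful size-free mechanism, every $M$ and every $\epsilon>0$, there is a CITransNet with one interaction layer that has the following property. On every profile of size at most $M$, its regret is at most $\epsilon$, and its payment is at least that of the given mechanism minus $\epsilon$.*

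The proof is in Appendix F.

**Definition 2.6 (Price of size-freeness).** For a finite set $S$ of sizes, $\Pi^{\rm pub}_n(S)$ is the infimum of all $\alpha$ such that every public-context setting with $n$ bidders has a truthful size-free mechanism with $\alpha\cdot rev_m\ge\mathrm{OPT}_m$ for all $m\in S$. Define $\Pi^{\rm hid}_n(S)$ in the same way for hidden-context settings.

**Remark 2.7.** Our one-bidder lower bounds extend to every $n$. Add $n-1$ bidders whose contexts give them value zero for everything. They pay nothing by IR and leave $\mathrm{OPT}_m$ unchanged. Fixing their bids at zero gives a one-bidder size-free mechanism with the same revenue and no more regret.

## 3 Public Contexts

In this section we give a size-free mechanism for any number of bidders and show that its guarantee is asymptotically the best possible.

### 3.1 A Mechanism with Random Entry Fees

Let $\beta_{ij}=\max_{i'\ne i}b_{i'j}$, with $\beta_{ij}=0$ if $n=1$. Define
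$$r_{ij}=\max_{\tau\ge0}\ \tau\cdot\Pr_{v\sim\mathcal D(x_i,y_j)}[v\ge\beta_{ij}+\tau],\qquad r_i=\sum_jr_{ij}.$$
When $r_{ij}>0$, let $\tau_{ij}>0$ be the largest maximizer. Fix a nonincreasing function $\rho:[1,\infty)\to[0,1]$ with
$$5\rho(1)+\int_1^\infty\frac{\rho(t)\,dt}{t(1+\ln t)}\le1. \tag{1}$$
The mechanism mixes three kinds of auction, and does nothing with the remaining probability.

- With probability $\rho(1)$, it runs a second-price auction for each item, breaking ties uniformly.
- With probability $4\rho(1)$, it offers item $j$ to bidder $i$ at price $\beta_{ij}+\tau_{ij}$ whenever $r_{ij}>0$.
- With density $\rho(t)/(t(1+\ln t))$ over $t\ge1$, it offers each bidder $i$ admission for a fee of $(1+\ln t)r_i$. An admitted bidder buys each item with $b_{ij}>\beta_{ij}$ at price $\beta_{ij}$.

An offer is accepted when its reported utility is nonnegative.

**Theorem 3.1.** *In every public-context setting, this mechanism is truthful and size-free, and $rev_m\ge\rho(m)\,\mathrm{OPT}_m$ for every $m$.*

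The proof is in Appendix B.

### 3.2 Lower Bound

Let $\mathcal E_M$ be the setting with one bidder, no contexts, and i.i.d. values satisfying $\Pr[v_j\ge t]=1/(Mt)$ for $1/M\le t\le1$. This is a truncated equal-revenue distribution. Put $m_k=2^{k^3}$ and $K=\lfloor(\log_2M)^{1/3}\rfloor$.

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. If a size-free mechanism is $\gamma$-truthful in $\mathcal E_M$ at sizes $m_1,\dots,m_K$, then for every $1\le k_0<K$,*
$$(1-\sqrt\gamma)^2\sum_{k=k_0}^{K-1}\frac3k\cdot\frac{rev_{m_k}}{\mathrm{OPT}_{m_k}}\le1+\frac C{k_0}.$$

The reason is that a typical bidder's average value grows in proportion to $\ln m$. We show that she can obtain almost this proportional increase on *every* lottery offered at a smaller size $m_k$. Hence $\ln m$ acts as a private one-dimensional type, for which the auctioneer must pay information rent. The proof is in Appendix C.

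**Corollary 3.3.** *For every $n$ and all large $M$,*
$$\ln\ln M-3\ln\ln\ln M-O(1)\le\Pi^{\rm pub}_n(\{1,\dots,M\})\le\ln(1+\ln M)+5 .$$
*For mechanisms that are $\gamma$-truthful at all these sizes, the lower bound holds after multiplication by $(1-\sqrt\gamma)^2$.*

*Proof.* For the upper bound, let $\rho$ equal $1/(5+\ln(1+\ln M))$ on $[1,M]$ and zero afterwards. For the lower bound, take $k_0=\lceil\ln\ln M\rceil$. Then
$$\sum_{k=k_0}^{K-1}\frac3k\ge3\ln\frac K{k_0}\ge\ln\ln M-3\ln\ln\ln M-O(1).$$
Dividing the last expression by $1+C/k_0$ changes it by $O(1)$. ∎

**Corollary 3.4.** *Fix $n$, and let $\rho:\mathbb N\to[0,1]$ be nonincreasing. The following are equivalent.*

1. *For some $c>0$, every public-context setting has a truthful size-free mechanism with $rev_m\ge c\rho(m)\mathrm{OPT}_m$ for all $m$.*
2. $\sum_{m\ge2}\rho(m)/(m\ln m)<\infty$.

*Proof.* If the series converges, a small multiple of $\rho(\lfloor t\rfloor)$ satisfies (1). Conversely, applying Theorem 3.2 with $k_0=1$ and $M\to\infty$ gives $\sum_k\rho(m_k)/k<\infty$. The terms of the series with $m_k<m\le m_{k+1}$ sum to at most $\rho(m_k)\ln(\ln m_{k+1}/\ln m_k)\le3\rho(m_k)/k$. ∎

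## 4 Hidden Contexts

In this section the items are still i.i.d. given the bidder's context, but the auctioneer does not see that context.

**Theorem 4.1.** *Let $S$ be a finite set of sizes and $\delta>0$. There are a finitely supported hidden-context setting, with one bidder and no public contexts, and a number $\gamma_0>0$, such that the following hold.*

*(a) Every size-free mechanism that is $\gamma_0$-truthful at all sizes in $S$ satisfies*
$$\sum_{m\in S}\frac{rev_m}{\mathrm{OPT}_m}\le1+\delta .$$

*(b) Suppose that each element of $S$ divides the next. Then for every $\gamma<1$, every size-free mechanism that is $\gamma$-truthful at all sizes in $S$ satisfies*
$$(1-\sqrt\gamma)^2\sum_{m\in S}\frac{rev_m}{\mathrm{OPT}_m}\le1+\delta .$$

For example, there is a setting in which every truthful size-free mechanism that earns 99% of the optimum on five items earns at most 2% of the optimum on six.

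The construction has one block of hidden contexts for each size. At that size, the block supplies nearly all of the optimal revenue. To collect a fraction $\rho$ of it, the mechanism must raise the average allocation probability by about $\rho$ across the block. Size-freeness carries each increase over to the next size, so the increases total at most one. The proof is in Appendix D.

The bound in (a) is attained by choosing a size at random.

**Theorem 4.2.** *Let $\lambda_0,\lambda_1,\dots\ge0$ have sum at most one, and let $\epsilon>0$. Every hidden-context setting has a truthful size-free mechanism such that, for every $m\ge1$ with $\lambda_m>0$,*
$$rev_m\ge(1-\epsilon)\,\mathrm{OPT}_m\cdot\begin{cases}\lambda_m&\text{if }n=1,\\[2pt] \dfrac{\lambda_0\lambda_m}{\lambda_0+\lambda_m}&\text{if }n\ge2.\end{cases}$$

The proof is in Appendix E.

**Corollary 4.3.** *For every nonempty finite $S$ and every $n$,*
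$$\Pi^{\rm hid}_1(S)=|S|,\qquad |S|\le\Pi^{\rm hid}_n(S)\le\big(1+\sqrt{|S|}\big)^2 .$$
*For size-free mechanisms that are $\gamma$-truthful at sizes $1,\dots,M$, the worst-case factor on these sizes is at least $(1-\sqrt\gamma)^2(\lfloor\log_2M\rfloor+1)$.*

*Proof.* The lower bounds follow from Theorem 4.1 as $\delta\to0$, using the powers of two for the last claim. For the upper bounds, put $\lambda_m=1/|S|$ on $S$ if $n=1$. Otherwise put $\lambda_0=1/(1+\sqrt{|S|})$ and $\lambda_m=\lambda_0/\sqrt{|S|}$ on $S$. ∎

## 5 Conclusion

For a fixed number of additive bidders, serving all sizes up to $M$ with one truthful size-free mechanism costs a worst-case factor of $(1+o(1))\ln\ln M$ with public contexts and $(1+o(1))M$ with hidden contexts. More data or more parameters cannot remove these losses from CITransNet. Adding $m$ to the item contexts does remove the constraint behind them, since a copied input is then no longer a valid input.

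These worst-case results are consistent with the experiments of Duan et al. (2022). The first loss grows very slowly. The second uses values on very many scales, and its tolerance $\gamma_0$ is very small. Random item contexts or rivals' bids can also reveal $m$ indirectly. It would be interesting to know how much of that information a network with bounded weights can use.

## A Basic Definitions and Lemmas

### A.1 Menus

For vectors of length $m$, write $\langle q,v\rangle=\frac1m\sum_jq_jv_j$ and $\|v\|=\langle v,v\rangle^{1/2}$. Write $t_+=\max\{t,0\}$.

An *option* $(q,P)$ consists of an allocation $q\in[0,1]^m$ and a *per-item* price $P\ge0$. Its per-item utility is $\langle q,v\rangle-P$. A *menu* is a compact set of options containing $(0,0)$. It defines a truthful mechanism in which the bidder takes a best option, breaking ties toward higher prices. For $0\le\eta<1$, the *discounted menu* $O^\eta$ is obtained from $O$ by multiplying all prices by $1-\eta$.

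For a one-bidder mechanism, let $O_m$ be the closure of $\{(g(b),p(b)/m):b\in[0,1]^m\}\cup\{(0,0)\}$. If the mechanism is size-free, then:

> **(N)** $O_m^\eta$ is invariant under permutations. If $m$ divides $m'$, copying the allocation of an option in $O_m^\eta$ gives an option in $O_{m'}^\eta$ with the same per-item price.

### A.2 Standard Lemmas

The first lemma is the optimality of posted prices for a one-dimensional type (Myerson, 1981).

**Lemma A.1.** *Let $\nu$ be a finite measure on a set of positive types. Suppose that $a(t)\in[0,\bar a]$ and $\pi(t)\in\mathbb R$ satisfy $ta(t)-\pi(t)\ge\max\{0,\ ta(t')-\pi(t')\}$ for all types $t,t'$. Then*
$$\int\pi\,d\nu\le\bar a\,\sup_{t>0}t\,\nu([t,\infty)).$$

*Proof.* The function $u(t)=\max\{0,\sup_{t'}(ta(t')-\pi(t'))\}$ is convex, has slopes in $[0,\bar a]$, and satisfies $u(0)\ge0$. Let $u'$ be its right derivative. At each type $t$, the number $a(t)$ is a subgradient. Hence $\pi(t)\le tu'(t)-u(t)+u(0)=\int_{(0,t]}z\,du'(z)$. Integrate against $\nu$ and exchange the integrals. ∎

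The second is Nisan's discounting argument.

**Lemma A.2.** *(a) Suppose that $(q,P)\in O$ is within $e$ of the best per-item utility for $v$. If $\eta>0$ and $(q',(1-\eta)P')$ is any best option for $v$ in $O^\eta$, then $P'\ge P-e/\eta$.*

*(b) If a one-bidder mechanism is $\gamma$-truthful at size $m$, then $O_m^{\sqrt\gamma}$ earns at least $(1-\sqrt\gamma)^2rev_m$.*

*Proof.* For (a), add the inequalities
$$\langle q',v\rangle-(1-\eta)P'\ge\langle q,v\rangle-(1-\eta)P,\qquad \langle q,v\rangle-P\ge\langle q',v\rangle-P'-e .$$
For (b) with $\gamma>0$, part (a) gives revenue at least $(1-\eta)(rev_m-rgt_m/\eta)$. Take $\eta=\sqrt\gamma$. If $\gamma=0$, the assigned option is almost surely a best option, and ties go to higher prices. ∎

## B Proof of Theorem 3.1

### B.1 Revenue Decomposition

Evaluate $\beta_{ij}$ and $r_{ij}$ at truthful bids. Put $s_{ij}=(v_{ij}-\beta_{ij})_+$ and $s_i=\sum_js_{ij}$. Let $\mathrm{SP}_m$ be the expected revenue of item-wise second-price auctions. The number $\min\{v_{ij},\beta_{ij}\}$ is at most the second price of item $j$. Every feasible allocation therefore satisfies
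$$\mathbb E\sum_{i,j}g_{ij}\min\{v_{ij},\beta_{ij}\}\le\mathrm{SP}_m. \tag{2}$$
The next lemma adapts the decomposition of Cai et al. (2016).

**Lemma B.1.** *With $F_i=\big(\min\{s_i,(1+\ln m)r_i\}-r_i\big)_+$,*
$$\mathrm{OPT}_m\le\mathrm{SP}_m+\sum_i\mathbb E[4r_i+F_i].$$

*Proof.* Fix a truthful mechanism and a bidder $i$. Condition on the contexts and on the other bidders' values. The $s_{ij}$ are then independent, and $\Pr[s_{ij}\ge t]\le r_{ij}/t$ for $t>0$.

Let $A_j$ be the event that $s_{ij}>0$ and $j$ is the first index maximizing $s_{ij}$. Put
$$\pi_j=p_i-\sum_{j'\ne j}g_{ij'}v_{ij'}-g_{ij}\beta_{ij}.$$
With her other values fixed, the bidder has utility $g_{ij}(v_{ij}-\beta_{ij})-\pi_j$. Lemma A.1 gives $\mathbb E[\pi_j\mathbf 1_{A_j}]\le r_{ij}$. Moreover,
$$p_i\le\sum_j\pi_j\mathbf 1_{A_j}+\sum_jg_{ij}\min\{v_{ij},\beta_{ij}\}+\big(s_i-\max_js_{ij}\big).$$
On $A_j$ this follows from the definition of $\pi_j$. If no $A_j$ occurs, it follows from IR. By (2), it remains to show that
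$$\mathbb E\big[s_i-\max_js_{ij}\big]\le3r_i+\mathbb EF_i. \tag{3}$$

This is trivial if $r_i=0$, so assume $r_i>0$. Let $Q=\sum_j\min\{s_{ij},r_i\}$. Then
$$s_i-\max_js_{ij}\le Q+\sum_js_{ij}\mathbf 1\{s_{ij}>r_i,\ s_{ij'}\ge s_{ij}\text{ for some }j'\ne j\}.$$
Given $s_{ij}$, such a $j'$ exists with probability at most $r_i/s_{ij}$. The last sum therefore has expectation at most $r_i\sum_j\Pr[s_{ij}>r_i]\le r_i$.

Integrating the tail bounds gives
$$\mathbb EQ\le\sum_jr_{ij}\Big(1+\ln\frac{r_i}{r_{ij}}\Big)\le(1+\ln m)r_i,\qquad \operatorname{Var}Q\le\sum_j2r_ir_{ij}=2r_i^2,$$
where terms with $r_{ij}=0$ vanish. Thus
$$\mathbb E\big(Q-(1+\ln m)r_i\big)_+\le\tfrac12\mathbb E|Q-\mathbb EQ|\le r_i.$$
Since $Q\le s_i$, we also have $\min\{Q,(1+\ln m)r_i\}\le r_i+F_i$. Hence $\mathbb EQ\le2r_i+\mathbb EF_i$, which proves (3). ∎

### B.2 Proof of Theorem 3.1

In each component auction, a bidder receives her best choice from offers that do not depend on her own bids. Only a highest bidder can receive an item. So the mixture is feasible, truthful and IR.

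The rules are symmetric in the items. Copying every item $k$ times preserves $\beta_{ij}$, $r_{ij}$ and $\tau_{ij}$. It multiplies both $r_i$ and the reported total surplus by $k$, so admission decisions do not change. Hence the mixture is size-free.

The first two components earn at least $\rho(1)\big(\mathrm{SP}_m+4\sum_i\mathbb Er_i\big)$. Averaged over $t$, bidder $i$ pays a fee of
$$\int_1^\infty\rho(t)\,r_i\,\mathbf 1\{(1+\ln t)r_i\le s_i\}\frac{dt}t\ \ge\ \rho(m)\int_1^m r_i\,\mathbf 1\{(1+\ln t)r_i\le s_i\}\frac{dt}t=\rho(m)F_i .$$
Lemma B.1 and $\rho(1)\ge\rho(m)$ finish the proof. ∎

## C Proof of Theorem 3.2

### C.1 Basic Definitions

Multiply all values and prices by $M$. Then $v_j=\min\{1/\xi_j,M\}$, where the $\xi_j$ are independent and uniform on $[0,1]$. All implied constants in this appendix are absolute. Put $L_k=\ln m_k=k^3\ln2$ and $H_i=\sum_{r\le i}1/r$.

For a profile of size $m=m_k$, let $X_r$ be its $r$-th largest value divided by $m$. Call the profile *typical* if
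$$\sum_{r=1}^m|X_r-1/r|\le k .$$
Typical profiles exist, for instance $v_r=m/r$. Every typical profile satisfies
$$\ln i-k\le\sum_{r\le i}X_r\le\ln i+k+1\qquad(1\le i\le m). \tag{4}$$

### C.2 Important Lemmas

**Lemma C.1.** *If a truthful mechanism earns $\rho\cdot\mathrm{OPT}_{m_k}$ at size $m_k$, then some typical profile pays at least $\rho L_k-O(k^2)$ per item.*

*Proof.* Write $m=m_k$. Let $Y_r=1/(m\xi_{(r)})$, where $\xi_{(r)}$ is the $r$-th smallest of the $\xi_j$. It has the $\mathrm{Beta}(r,m-r+1)$ distribution, so
$$\mathbb EY_r=\frac1{r-1}\quad(r\ge2),\qquad\operatorname{Var}Y_r\le\frac1{(r-1)^2(r-2)}\quad(r\ge3).$$
Since $X_r=\min\{Y_r,M/m\}$ and $M/m\ge1$, we have $|X_r-1/r|\le|Y_r-1/r|$. It follows that $Z=\sum_{r\ge2}|X_r-1/r|$ has expectation $O(1)$. Also $\Pr[X_1>t]\le1/t$. The event $A$ that the profile is not typical therefore has probability $O(1/k)$.

Every typical profile buys the grand bundle at per-item price $H_m-k$. Hence
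$$\mathrm{OPT}_m/m\ge(H_m-k)(1-\Pr[A])\ge L_k-O(k^2).$$

Let $A_j$ be the event that $A$ occurs and $j$ is the first index with the largest value. Fix the other values and apply Lemma A.1 to the type $v_j$ with payment $p-\sum_{j'\ne j}g_{j'}v_{j'}$. Its expected contribution on $A_j$ is at most $\sup_tt\Pr[v_j\ge t]=1$. Summing over $j$ and dividing by $m$ gives
$$\mathbb E\Big[\frac pm\mathbf 1_A\Big]\le1+\mathbb E\Big[\mathbf 1_A\sum_{r\ge2}X_r\Big]\le1+H_m\Pr[A]+\mathbb EZ=O(k^2).$$
As $\rho\le1$, typical profiles contribute at least $\rho L_k-O(k^2)$ to the expected per-item payment. Payments are nonnegative, so some typical profile pays at least this much. ∎

**Lemma C.2.** *Let $v$ and $v'$ be typical profiles of sizes $m_k$ and $m_{k+1}$. Every $q\in[0,1]^{m_k}$ can be copied and permuted into a vector $q'\in[0,1]^{m_{k+1}}$ with*
$$\langle q',v'\rangle\ge\theta_k\langle q,v\rangle,\qquad\theta_k=\frac{L_{k+1}-k-1}{L_k+k+1}.$$

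*Proof.* Let $d=m_{k+1}/m_k$, and let $X'_r$ refer to $v'$. By (4), for $1\le i\le m_k$,
$$\sum_{r\le id}X'_r\ge\ln i+L_{k+1}-L_k-k-1,\qquad\sum_{r\le i}X_r\le\ln i+k+1 .$$
We have $L_{k+1}-L_k=(3k^2+3k+1)\ln2\ge2k+2$. The ratio of the first bound to the second is therefore nonincreasing in $i$, and at $i=m_k$ it equals $\theta_k$. So $\sum_{r\le id}X'_r\ge\theta_k\sum_{r\le i}X_r$ for every $i$.

Let $q_{(1)}\ge\dots\ge q_{(m_k)}$ be the sorted entries of $q$, and put $q_{(m_k+1)}=0$. Arrange their copies in the same order as $v'$. Summation by parts and the rearrangement inequality give
$$\langle q',v'\rangle=\sum_i(q_{(i)}-q_{(i+1)})\sum_{r\le id}X'_r\ge\theta_k\sum_i(q_{(i)}-q_{(i+1)})\sum_{r\le i}X_r\ge\theta_k\langle q,v\rangle.\qquad∎$$

### C.3 Proof of Theorem 3.2

Let $\rho_k\in[0,1]$ be the fraction of $\mathrm{OPT}_{m_k}$ earned by the menu $O_{m_k}^{\sqrt\gamma}$. By Lemma A.2(b), it suffices to bound $\sum_{k=k_0}^{K-1}3\rho_k/k$.

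For each $k\le K$, take the typical profile given by Lemma C.1. Let $P_k$ and $U_k$ be its per-item payment and utility in this menu. Its allocation is worth $U_k+P_k\le L_k+k+1$ per item, by (4).

By (N) and Lemma C.2, the profile at the next size can take a copy of this option. Therefore
$$U_{k+1}\ge\theta_k(U_k+P_k)-P_k .$$
Divide by $L_{k+1}$ and use $\theta_k/L_{k+1}\ge(1-O(k^{-2}))/L_k$. This gives
$$\frac{U_{k+1}}{L_{k+1}}\ge\frac{U_k}{L_k}+\frac{P_k}{L_k}\Big(1-\frac{L_k}{L_{k+1}}\Big)-O(k^{-2}).$$
Here $P_k/L_k\ge\rho_k-O(1/k)$ and $1-L_k/L_{k+1}=3/k-O(k^{-2})$. Hence
$$\frac{U_{k+1}}{L_{k+1}}\ge\frac{U_k}{L_k}+\frac{3\rho_k}k-O(k^{-2}).$$
Sum over $k_0\le k<K$. Since $U_{k_0}\ge0$ and $U_K/L_K\le1+O(K^{-2})$, we obtain $\sum_{k=k_0}^{K-1}3\rho_k/k\le1+O(1/k_0)$. ∎

## D Proof of Theorem 4.1

### D.1 The Setting

In this appendix, write $S=\{m_1<\dots<m_K\}$ and $M=m_K$. We choose three parameters, in this order: a small $\epsilon\le1/10$ with $1/\epsilon$ an integer, a large integer $N$, and a large multiple $T$ of $1/\epsilon$.

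**Patterns.** Put $N_k=N^{2k}$, and define $\zeta>1$ by $\zeta^{N_K}=1+\epsilon$. A *pattern of block $k$* is a strictly increasing vector $z\in\{1,\zeta,\dots,\zeta^{N_k-1}\}^{m_k}$ with $z_1=1$. There are $D_k=\binom{N_k-1}{m_k-1}$ of them. Their entries lie in $[1,1+\epsilon]$. No pattern is proportional to a permutation of a different pattern.

**Hidden contexts.** Block $k$ consists of rounds numbered $r=\epsilon T+1,\dots,T$. Each round lists every pattern of the block once. Concatenate blocks $1,\dots,K$ and number the entries of the resulting list $h=1,\dots,J$. These are the hidden contexts.

Context $h$ has a pattern $z^h$ and a scale $t_h=\epsilon^{J-h}/2$. Given $h$, the values are i.i.d. and uniform on the entries of $t_hz^h$. Let $\tau_k$ be the first scale in block $k$.

**Probabilities.** Put $e_1=0$ and $e_{k+1}=e_k+2m_k-1$. A context $h$ in block $k$ has probability $w_k/t_h$. Here $w_k=cN^{-e_k}$, and $c$ makes the total probability one.

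At size $m_k$, call a draw $(h,v)$ *full* if $h$ is in block $k$ and $v$ is a permutation of $t_hz^h$. Given such an $h$, this has probability $m_k!/m_k^{m_k}$. Define
$$G_k=w_kD_k\,\frac{m_k!}{m_k^{m_k}} .$$
Call a full draw *regular*, except when $k\ge2$ and $h$ is the first context of block $k$.

### D.2 Important Lemmas

**Lemma D.1.** *If $N$ is large enough in terms of $M$ and $\epsilon$, then any truthful mechanism at size $m_k$ earns at most $\epsilon G_k$ per item from draws that are not regular.*

*Proof.* Consider a draw from block $l$. Its profile has the form $tz$, where $t$ is the smallest value, and $z$ has entries in $\{1,\dots,\zeta^{N_l-1}\}$ with smallest entry $1$. At most $M^MN_l^{d-1}$ such vectors $z$ have $d$ or fewer distinct entries, for $1\le d\le m_k$.

Since the scales are geometric,
$$t\cdot\Pr[\text{block }l,\ \min_jv_j\ge t]\le t\sum_{h:\,(1+\epsilon)t_h\ge t}\frac{w_l}{t_h}\le\frac{1+\epsilon}{1-\epsilon}\,w_l .$$
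For fixed $z$, apply Lemma A.1 to the type $t$ with allocation $\langle q,z\rangle\le1+\epsilon$. The draws from block $l$ in direction $z$ yield at most $2w_l$ per item.

For fixed $M$ and large $N$, we have $G_k=\Theta(w_kN_k^{m_k-1})$. There are three kinds of non-regular draw.

1. *Draws from block $k$ that are not full.* These occur only if $m_k\ge2$, and they have at most $m_k-1$ distinct values. They yield $O(w_kN_k^{m_k-2})=O(G_k/N)$.
2. *Draws from the first context of block $k\ge2$.* By IR they yield at most $2w_k$. This is $O(G_k/N)$ because $m_k\ge2$.
3. *Draws from a block $l\ne k$.* They yield $O(w_lN_l^{m_k-1})=O(cN^{f_l})$, where $f_l=2l(m_k-1)-e_l$. The difference $f_{l+1}-f_l=2(m_k-m_l)-1$ is at least $1$ for $l<k$ and at most $-1$ for $l\ge k$. So $f_l\le f_k-1$, and these draws also yield $O(G_k/N)$.

All implied constants depend only on $M$. ∎

**Lemma D.2.** *If $T$ is large enough in terms of $M$, $N$ and $\epsilon$, then $\mathrm{OPT}_{m_k}/m_k\ge\frac{1-\epsilon}{1+\epsilon}G_k$.*

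*Proof.* Let $\kappa$ be the minimum of $\|z\|-\langle z',z\rangle/\|z'\|$, where $z$ is a pattern and $z'$ is a permutation of a different pattern of the same block. If there is no such pair, put $\kappa=1$. The strict Cauchy–Schwarz inequality gives $\kappa>0$. Take $T\ge1/(\epsilon\kappa)$, and put $\Delta=1/((1+\epsilon)T)$.

For each context $h$ in round $r$ of block $k$, offer all permutations of
$$q^h=r\Delta\,\frac{z^h}{\|z^h\|}\in[0,1]^{m_k}$$
at per-item price $t_h\Delta$. Also offer $(0,0)$.

Let $q$ be the allocation of a cheaper option. If it is zero or belongs to an earlier round, Cauchy–Schwarz gives $\langle q^h-q,z^h\rangle\ge\Delta\|z^h\|\ge\Delta$. If it belongs to the same round, then $\langle q^h-q,z^h\rangle\ge r\Delta\kappa\ge\Delta$.

Thus the profile $t_hz^h$ weakly prefers its own option to every cheaper one, and pays at least $t_h\Delta$ per item. The same holds for its permutations. Summing over the $(1-\epsilon)TD_k$ contexts of the block gives per-item revenue at least $(1-\epsilon)T\Delta\,G_k$. ∎

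**Lemma D.3.** *Consider a menu at size $m_k$. Suppose that every profile arising from block $k$ chooses an allocation with mean at most $\alpha$. Suppose also that the menu contains an option $(q^0,P_0)$ whose allocation has mean at least $\alpha'$, where $P_0\le\tau_k$ if $k\ge2$ and $P_0=0$ if $k=1$. Then regular draws yield per-item revenue at most*
$$G_k\,\frac{\alpha-\alpha'+2\epsilon}{1-\epsilon}.$$

*Proof.* Fix one of the $D_km_k!$ permuted patterns $z$. Let $s_1<\dots<s_R$ be the scales of the regular draws in direction $z$. The draw at scale $s_i$ has probability $w_km_k^{-m_k}/s_i$. Let $(q^i,P_i)$ be the option it chooses. Comparing this option with $(q^{i-1},P_{i-1})$ gives
$$\frac{P_i}{s_i}-\frac{P_{i-1}}{s_i}\le\langle q^i-q^{i-1},z\rangle\qquad(1\le i\le R).$$
We have $s_{i-1}\le\epsilon s_i$ for $i\ge2$. Also $P_0\le\epsilon s_1$, because the first context of block $k\ge2$ is excluded. Summing yields
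$$(1-\epsilon)\sum_{i=1}^R\frac{P_i}{s_i}\le\langle q^R,z\rangle-\langle q^0,z\rangle+\epsilon\le\alpha-\alpha'+2\epsilon .$$
Multiply by $w_km_k^{-m_k}$ and sum over $z$. ∎

### D.3 Proof of Theorem 4.1

For $k\ge2$, the constant profile $(\tau_k,\dots,\tau_k)$ of size $m_{k-1}$ has some probability $\nu_k>0$. Choose $\gamma_0>0$ with $\gamma_0\le\epsilon^2$ and $\gamma_0\le\epsilon\tau_k\nu_k$ for all $k\ge2$.

Take a mechanism as in (a) or (b). Put $\eta=\sqrt{\gamma_0}$ in case (a) and $\eta=\sqrt\gamma$ in case (b). Let $\alpha_k\le1$ be the largest mean allocation chosen from $O^\eta_{m_k}$ by a profile arising from block $k$. Put $\alpha_0=0$.

*Claim.* For $k\ge2$, the menu $O^\eta_{m_k}$ contains an option with mean allocation at least $\alpha_{k-1}-3\epsilon$ and price at most $\tau_k$.

To prove the claim, let $(q,(1-\eta)P)\in O^\eta_{m_{k-1}}$ attain $\alpha_{k-1}$. All values in block $k-1$ are at most $(1+\epsilon)\epsilon\tau_k$. So IR gives $(1-\eta)P\le(1+\epsilon)\epsilon\tau_k\le\tau_k$. In case (b), copying this option proves the claim, by (N).

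In case (a), we have $\eta\le\epsilon$, and hence $P\le2\epsilon\tau_k$. Consider the original mechanism on the constant profile $\tau_k$ of size $m_{k-1}$. The expected per-item regret at this size is at most $\gamma_0$. The per-item regret on this profile is therefore at most $\gamma_0/\nu_k\le\epsilon\tau_k$. Comparing with $(q,P)$ shows that its per-item utility is at least $\tau_k(\alpha_{k-1}-3\epsilon)$.

Its mean allocation is thus at least $\alpha_{k-1}-3\epsilon$, and its per-item price is at most $\tau_k$ by IR. The constant profiles of sizes $m_{k-1}$ and $m_k$ are both copies of the same one-item profile. They consequently have the same mean allocation and the same per-item price. This proves the claim.

Apply Lemma D.3 with the option from the claim, or with $(0,0)$ when $k=1$. Together with Lemmas A.2(b), D.1 and D.2, this gives
$$(1-\eta)^2\frac{rev_{m_k}}{\mathrm{OPT}_{m_k}}\le\frac{1+\epsilon}{1-\epsilon}\left(\frac{\alpha_k-\alpha_{k-1}+5\epsilon}{1-\epsilon}+\epsilon\right).$$
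The sum over $k$ telescopes:
$$(1-\eta)^2\sum_{k=1}^K\frac{rev_{m_k}}{\mathrm{OPT}_{m_k}}\le\frac{1+\epsilon}{1-\epsilon}\left(\frac{1+5K\epsilon}{1-\epsilon}+K\epsilon\right).$$
Choose $\epsilon$ so that the right side is at most $(1-\epsilon)^2(1+\delta)$. Both (a) and (b) follow. ∎

## E Proof of Theorem 4.2

### E.1 Extending One Size to All Sizes

**Lemma E.1.** *Suppose that a truthful mechanism earns $R$ at size $m$ in a hidden-context setting, and let $0<\eta<1$. Then some truthful size-free mechanism earns at least $(1-\eta)(R-\mathrm{SP}_m/\eta)$ at size $m$.*

*Proof.* The setting is invariant under permutations of the items. By averaging, we may assume that the given mechanism is equivariant under them.

Fix a bidder $i$ and the contexts $x$. Give item $j$ the *label* $\omega_j=((b_{i'j})_{i'\ne i},y_j)$. For a label vector $\omega$ of length $m$, let $O(\omega)$ be the closed menu that bidder $i$ faces, with $(0,0)$ added. It is invariant under permutations that preserve labels. Following Yao (2015), we use this menu to sell the bidder her surplus vector $s=((b_{ij}-\beta_{ij})_+)_j$.

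*Construction.* Consider an input of any size $m'$. If no vector of length $m$ has the same empirical distribution of labels, bidder $i$ receives and pays nothing. Otherwise, fix such a vector $\omega$, depending only on that distribution. Call its coordinates *slots*.

For each label, line up its slots in index order as intervals of length $1/m$. On the same segment, line up the items with that label in increasing order of $s_j$, as intervals of length $1/m'$. Merge the intervals of items with equal $s_j$. Let $\Gamma(s)_{ja}$ be the fraction of item $j$'s merged interval that is covered by slot $a$. It is zero for slots with other labels.

The vector $\hat s=\frac m{m'}\Gamma(s)^{\top}s$ lists the average surplus over each slot. It is nondecreasing within each label, and $\langle\Gamma(s)q,s\rangle=\langle q,\hat s\rangle$ for all $q$.

By a fixed rule, choose a best option $(q,P)$ for $\hat s$ in $O(\omega)^\eta$ such that $q$ is nondecreasing within each label. One exists by permutation invariance and rearrangement. If $s_j>0$, give bidder $i$ item $j$ with probability $(\Gamma(s)q)_j$; otherwise do not give it to her. Charge her $m'P$, plus $\beta_{ij}$ for each item she receives.

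*Feasibility and size-freeness.* Only a strictly highest bidder receives an item. The chosen option depends only on $x$ and the empirical distribution of surplus–label pairs. Row $j$ of $\Gamma(s)$ depends only on this distribution and on item $j$'s own pair. So the mechanism is feasible and size-free.

*Truthfulness.* Let $s$ be the true surplus vector. Truthful bidding gives per-item utility $\langle q,\hat s\rangle-P\ge0$. A misreport cannot change the labels. If it produces a surplus vector $s'$ and an option $(q',P')$, its per-item utility is at most
$$\langle\Gamma(s')q',s\rangle-P'\le\langle\Gamma(s)q',s\rangle-P'=\langle q',\hat s\rangle-P'\le\langle q,\hat s\rangle-P .$$
The first inequality is rearrangement: within each label, $\Gamma(s)$ pairs $s$ and $q'$ in the same order.

*Revenue.* At size $m$, the vector $\hat s$ is $s$ rearranged to match the labels of $\omega$. So the bidder pays at least the price of some best option for $s$ in her discounted menu.

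Let $(q^*,P^*)$ be her option in the original mechanism. For every option $(q',P')$ in her original menu,
$$\langle q',s\rangle-P'\le\langle q',v_i\rangle-P'\le\langle q^*,v_i\rangle-P^*=\langle q^*,s\rangle-P^*+e_i,$$
where $e_i=\frac1m\sum_jq^*_j\min\{v_{ij},\beta_{ij}\}$. By Lemma A.2(a), she pays at least $(1-\eta)(P^*-e_i/\eta)$ per item. Sum over the bidders and use (2), which does not require independence. ∎

### E.2 Proof of Theorem 4.2

We may assume $\epsilon<1$. For each $m$ with $\lambda_m>0$, apply Lemma E.1 to a mechanism with revenue $R\ge(1-\epsilon/2)\mathrm{OPT}_m$, and run the result with probability $\lambda_m$. Run item-wise second-price auctions with probability $\lambda_0$. The mixture is truthful and size-free, and every component has nonnegative revenue at every size.

If $n=1$, then $\mathrm{SP}_m=0$, and $\eta=\epsilon/2$ gives the claim. If $n\ge2$, the claim is trivial for $\lambda_0=0$. Otherwise take $\eta=\lambda_m/(\lambda_0+\lambda_m)$. The revenue at size $m$ is then at least
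$$\lambda_0\mathrm{SP}_m+\lambda_m(1-\eta)\Big(R-\frac{\mathrm{SP}_m}\eta\Big)=\frac{\lambda_0\lambda_m}{\lambda_0+\lambda_m}R.\qquad∎$$

## F Proof of Proposition 2.5

Every profile and misreport of size at most $M$ can be copied to size $m=M!$. Both the given mechanism and the network are size-free. It therefore suffices to obtain arbitrarily small per-item errors at this one size. Fix a small $\eta>0$.

**Smoothing.** Let $(q(v),P(v))$ maximize
$$\langle q,v\rangle-(1-\eta)P-\tfrac{\eta^2}2\big(\|q\|^2+P^2\big)$$
over the convex hull of $O_m$. The objective is strictly concave. So the maximizer is unique, continuous in $v$, and equivariant under permutations.

The quadratic penalty lies in $[0,\eta^2]$. Hence allocating $q(v)$ at price $(1-\eta)P(v)$ gives per-item regret at most $\eta^2$ and per-item utility at least $-\eta^2$.

The original option $(q^*,P^*)$ maximizes $\langle q,v\rangle-P$ over the same convex hull. Adding the two optimality inequalities, as in Lemma A.2, gives $P(v)\ge P^*-\eta$.

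Define the continuous payment fraction
$$f(v)=\frac{(1-\eta)P(v)}{\langle q(v),v\rangle+\eta}\in[0,1].$$
Charging $f(v)\langle q(v),v\rangle$ changes the per-item price by at most $\eta$. The per-item regret and loss in payment are thus $O(\eta)$.

**Representation.** As in Zaheer et al. (2017), the moments $\mu(v)=(\frac1m\sum_jv_j^r)_{r=1}^m$ determine $v$ up to permutation. By equivariance, $q_j(v)$ and $f(v)$ are functions of $(v_j,\mu(v))$ that do not depend on $j$. They are continuous, because $v\mapsto(v_j,\mu(v))$ is a quotient map from a compact space onto its image.

Clip both functions to $[\eta,1-\eta]$, take their logits, and extend these continuously to the surrounding Euclidean space. We use the standard fact that ReLU networks with one hidden layer approximate continuous functions uniformly on compact sets.

The input layer of CITransNet retains $v_j$ and can approximate its first $m$ powers. The global average in the interaction layer then approximates $\mu(v)$. Column attention sees a single token, so it can pass $v_j$ through. The final ReLU network of that layer can therefore approximate the two logits.

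With one bidder, the softmax in the output layer equals one. The network's allocation and payment fraction are thus uniformly within $O(\eta)$ of $q$ and $f$. This changes per-item payments and regrets by $O(\eta)$. Taking $\eta$ to be a sufficiently small multiple of $\epsilon/M$ completes the proof. ∎
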